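# A Short Proof That Inverse Generalized Maximum Flow Is Strongly NP-Hard under Sum-Type Distances

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse generalized maximum flow problem (IGMF) asks for the cheapest change of capacities after which a prescribed flow in a network with gains is maximum. Tayyebi and Deaconu showed that IGMF is strongly NP-hard under the $l_1$ norm and under the sum-type Hamming distance. We prove both statements with one reduction from the node cover problem, verified directly from flow conservation. It needs no residual network, optimality theorem, analysis of cycles or infinite data. The instances are acyclic and bipartite, with unit capacities, unit weights and gains 1 and 2. A different choice of gains gives the same hardness for acyclic networks in which no gain exceeds 1.

**Keywords:** inverse optimization; generalized flow; node cover; strong NP-hardness

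## 1. Introduction

In an ordinary network, an arc delivers exactly what is sent into it. In a generalized network, the amount is multiplied on the way by a gain factor, which may model leakage or a rate of exchange. Onaga [1] characterized maximum flows in such networks by the absence of augmenting paths and generalized augmenting paths. A maximum flow can be computed in strongly polynomial time [2,3].

The inverse problem starts from a flow and seeks capacities, as close as possible to the given ones, for which this flow is maximum. For ordinary networks, it is polynomially solvable under the $l_1$ norm [4] and under Hamming distances [5]. Tayyebi and Deaconu [6] studied the generalized version, IGMF. Besides giving a polynomial algorithm for max-type distances, they showed that it is strongly NP-hard under the two sum-type distances ([6], Theorems 7 and 8). For capacity vectors $u,\bar u$ and nonnegative weights $w$ on an arc set $A$, these distances are

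$$l_1(u,\bar u)=\sum_{a\in A}w(a)\,|u(a)-\bar u(a)|,\qquad H_1(u,\bar u)=\sum_{a\in A:\ \bar u(a)\ne u(a)}w(a).$$

The proof in [6] turns each edge of a node cover instance into a flow-generating cycle. It protects most arcs by infinite capacities, then applies Onaga's theorem and examines the cycles and source–sink paths of the residual network. For $H_1$, it uses a second instance with infinite weights. The related hardness results for capacity inverse minimum cost flows, due to Güler and Hamacher [7] and to Liu and Yao [8], also rest on cycles. They start from the feedback arc set problem, whose own hardness takes a further reduction from node cover [9].

This paper gives a simpler proof of the hardness theorem of [6]. Each edge becomes a single arc of gain 2, placed in series between two arcs that represent its ends. Closing either end shuts this arc off, and if both ends remain open, flow can be diverted through it at a profit. The argument thus examines one edge at a time. The only result it quotes is the NP-completeness of node cover.

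Several ingredients are borrowed. Starting from node cover and splitting each node into an arc follows [6] and Karp [9]. Viewing node cover as the destruction of paths in an acyclic graph is standard in work on vertex deletion and project scheduling [10–12]. The related problem of deleting edges to make a prescribed path shortest was proved hard by Miller et al. [13], using 3-terminal cut.

Sections 2 and 3 define the direct and inverse problems. Section 4 contains the proof and two variants, and Section 5 concludes.

## 2. Generalized Flows

A generalized network $G=(N,A,s,t,u,\gamma)$ has node set $N$, arc set $A$, source $s$, sink $t$, capacities $u\ge0$ and gains $\gamma>0$. If $x(a)$ units enter an arc $a$, then $\gamma(a)x(a)$ units leave it. The excess of a node $p$ is therefore

$$e_x(p)=\sum_{a\text{ entering }p}\gamma(a)x(a)-\sum_{a\text{ leaving }p}x(a).$$

A *flow* is a vector $x$ with $0\le x\le u$ and $e_x(p)=0$ for all $p\ne s,t$. Its *value* is $v(x)=e_x(t)$, and it is *maximum* if no flow has a larger value. If a flow uses only arcs of gain 1, its excesses sum to zero, so its value is the net amount leaving $s$.

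## 3. The Inverse Problem

An instance of IGMF consists of a network $G$, a flow $f$, weights $w$, and bounds $0\le\delta\le u$ and $\alpha\ge0$. A capacity vector $\bar u$ is *feasible* if

$$u-\delta\le\bar u\le u+\alpha\quad\text{and}\quad f\text{ is a maximum flow in }(N,A,s,t,\bar u,\gamma).$$

Its *cost* is $l_1(u,\bar u)$ or $H_1(u,\bar u)$, according to the distance chosen. The task is to find a feasible vector of least cost.

In the notation of [6], each arc $(p,q)$ of our networks would be accompanied by a reverse arc of capacity 0 and reciprocal gain, carrying $-\gamma(p,q)x(p,q)$. This is another way to write $x\ge0$. Allowing the reverse capacities to rise changes nothing: undoing an increase keeps $f$ a flow, admits no new flow and adds no cost.

## 4. Hardness under Sum-Type Distances

We reduce from the following NP-complete problem [9].

**The node cover problem:**

*Instance:* a simple undirected graph $(V,E)$ with $V=\{1,\dots,n\}$, and an integer $k\le n$.

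*Question:* does some set of at most $k$ nodes contain an end of every edge?

**Theorem 1.** *IGMF is strongly NP-hard under $l_1$ and under $H_1$. This holds even for acyclic bipartite networks in which all capacities and weights are 1, all gains are 1 or 2, and $\delta=u$.*

**Proof.** Given $(V,E)$, take nodes $s,r,t$ and two nodes $i,i'$ for each $i\in V$. The arcs are as follows:

- the *trunk* $s\to r\to t$, with gain 1 on both arcs;
- for each $i\in V$, a *branch* $r\to i\to i'\to t$, with gain 1 on all three arcs;
- for each edge $\{i,j\}\in E$ with $i<j$, a *link* $(i',j)$ of gain 2.

Set $u=w=\delta=1$ on every arc; the choice of $\alpha$ is immaterial. Let $f$ send one unit along the trunk, so that $v(f)=1$.

Every arc points forward in the order $s,r,1,1',\dots,n,n',t$ and has exactly one end in $\{r,1',\dots,n'\}$. Hence the network is acyclic and bipartite. It has linear size and bounded data, so the following claim proves the theorem.

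**Claim 1.** *Under either distance, there is a feasible vector of cost at most $k$ if and only if $(V,E)$ has a node cover of size at most $k$.*

Let $S$ be a node cover. Lower the capacity of $(i,i')$ to 0 for each $i\in S$. This costs $|S|$, and $f$ is still a flow. Consider any flow $x$ for the new capacities and any link $(i',j)$. The only arc entering $i'$ is $(i,i')$ and the only arc leaving $j$ is $(j,j')$, so

$$x(i',j)\le x(i,i')\qquad\text{and}\qquad \gamma(i',j)\,x(i',j)\le x(j,j').\tag{1}$$

One of the right-hand sides is 0, since $i\in S$ or $j\in S$. Thus $x$ uses no link. All other arcs have gain 1, so $v(x)=x(s,r)\le1$, and $f$ is maximum.

Conversely, let $\bar u$ be feasible with cost at most $k$. Say that $i\in V$ *owns* the arcs of its branch and the links leaving $i'$. Let $S$ be the set of owners of arcs $a$ with $\bar u(a)=0$. Each such arc costs 1 and has at most one owner, so $|S|\le k$. Suppose that $S$ misses an edge $\{i,j\}$ with $i<j$. The five arcs of the path

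$$r\to i\to i'\to j\to j'\to t\tag{2}$$

are owned by $i$ or $j$, so $\bar u$ is positive on all of them. For small $\varepsilon>0$, lower $f(r,t)$ by $\varepsilon$ and put the amounts $\varepsilon,\varepsilon,\varepsilon,2\varepsilon,2\varepsilon$ on these arcs, in order. The result is a flow for $\bar u$ of value $1+\varepsilon$, although $f$ is maximum. This contradiction shows that $S$ is a node cover. □

**Remark 1.** The instances in [6] have $f=0$, and the proof also covers this case if cycles are allowed. Replace the trunk by a single arc $(t,r)$ with $u=w=\delta=\gamma=1$, leaving $s$ isolated, and take $f=0$. A flow that uses no link now has value 0. Sending $\varepsilon$ along $(t,r)$ and then along (2) gives value $\varepsilon$. The rest of the proof of Claim 1 is unchanged.

Gains larger than 1 can also be avoided.

**Corollary 1.** *IGMF is strongly NP-hard under $l_1$ and under $H_1$ on acyclic bipartite networks with unit capacities, unit weights and rational gains at most 1.*

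**Proof.** In the instance of Theorem 1, use the gains

$$\gamma(r,t)=\frac1n,\qquad \gamma(r,i)=\frac1i,\qquad \gamma(i',t)=\frac in\qquad(i\in V),$$

and gain 1 on all other arcs, including the links. All numerators and denominators are at most $n$, and $v(f)=1/n$. We check the two directions of Claim 1.

After the arcs of a node cover are closed, (1) again shows that no flow $x$ uses a link. The gains along each branch multiply to $1/n$, which is also the gain of $(r,t)$. Hence $v(x)=x(s,r)/n\le1/n$.

In the converse direction, lower $f(r,t)$ by $\varepsilon$, and put $\varepsilon$ on the first arc of (2) and $\varepsilon/i$ on each of the other four. The value changes by $(j/i-1)\,\varepsilon/n$, which is positive because $i<j$. □

## 5. Conclusions

The strong NP-hardness of IGMF under $l_1$ and $H_1$ follows from the two inequalities (1) and one rerouting along the path (2). The proof also shows that the hardness does not depend on directed cycles, large capacities or unequal weights in the given network, and that losses alone suffice to produce it.

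The least cost in our instances equals the least size of a node cover, so lower bounds for approximating node cover carry over to them. A natural next question is how well IGMF can be approximated on general acyclic networks under the sum-type distances.
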